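# Low-Rank Adapters Shared Across Attention Heads Can Encode Any Polynomial System

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing low-rank adapters across attention heads is meant to reduce the data needed for fine-tuning. In a hierarchical mixture-of-experts regression model of such sharing, Diep et al. state that about $\epsilon^{-2}$ or $\epsilon^{-4}$ samples recover the adapters to accuracy $\epsilon$. We show how much slower recovery can be in this model. Our examples use rank-one adapters, four experts per head, specially chosen frozen matrices, and up-projections with entries of both signs. Near the truth, they reproduce the local behavior of any real polynomial system up to constant factors. As a result, in exactly specified rank-one models, the sample exponents at locally identifiable interior truths with distinct nonzero adapters are exactly $2$, $4$, and the rational numbers that are at least $6$. With $H=3m\ge21$ heads, we construct a locally identifiable truth whose sample exponent is $2^{m+1}$, for any number of spare experts. No estimator does better in the local minimax sense, and least squares over a neighborhood of the truth attains this exponent up to a logarithm. Conversely, for fixed rank and number of fitted experts, dimension $O(H)$, and a compact polyhedral parameter set, every identifiable truth has exponent at most $2^{O(H\log H)}$.

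## 1 Introduction

Low-rank adaptation (LoRA) [2] fine-tunes a frozen network by adding a product $BA$ of two thin matrices to some of its weights. A recent line of work asks how many samples are needed to recover these updates, and studies the question by writing an attention layer as a mixture of experts [1, 3]. For multi-head attention, Diep et al. [1] propose HyRA. Its heads use a common down-projection $A$, and its query and value updates come from common parameters. Their Theorem 2 gives estimation rates $n^{-1/2}$ and $n^{-1/4}$, up to logarithms, whatever the number of heads.

Sharing also couples the heads. Each head sees the common down-projection through its own key matrix, and only the sum of the heads is observed. The heads therefore impose simultaneous equations on one unknown, and an error left by one equation can be amplified by the next. The analysis in [1] excludes such interactions through a strong identifiability assumption, which cannot hold as written (Section 3.2). This leaves a basic question open.

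> **(Q)** *When sharing makes the adapters identifiable, which estimation rates can occur, and how slow can they be with $H$ heads?*

Our answer rests on one mechanism. A head with a rank-one key can hide a change of the down-projection from its attention scores by rescaling its up-projection. Because query and value are tied, this rescaling divides the head's value by a linear form. Three heads then produce
$$\frac1{1+u}+\frac1{1-u}-\frac2{1-v},$$
which vanishes exactly when $v=u^2$. Thus three heads compute a square, and the shared down-projection passes the result to the other heads.

**Contributions.** We work in the regression model of [1].

- **Universality.** With suitable frozen matrices and signed rank-one adapters, the exactly specified model locally reproduces any real polynomial system. This gives the complete list of local exponents at rank-one truths with distinct nonzero adapters (Theorem 1 and Corollary 1).
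- **An exponent exponential in the number of heads.** For $H=3m\ge21$, we give a locally identifiable truth with sharp rate $n^{-1/2^{m+1}}$, up to a logarithm. With fewer than $m$ spare experts, local least squares is this slow at the fixed truth, with probability bounded away from zero (Theorem 2).
- **A nearly matching ceiling.** On compact polyhedral parameter sets, identifiability alone gives a polynomial rate. For fixed rank and number of experts and dimension $O(H)$, the exponent is at most $2^{O(H\log H)}$ (Theorem 3).

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^{(k)}$ for the $k$th coordinate of $t$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of entries or coefficients. Constants in $\lesssim$ and $\asymp$ may depend on the model and the truth, but not on $n$ or on the fitted parameters.

**Problem setup.** Fix frozen matrices $K_h,V_h\in\mathbb R^{d\times d}$ for $h\in[H]$. A configuration $G$ with $L'$ experts consists of head weights $\pi\in[0,1]^H$, a probability vector $w\in\mathbb R^{L'}$, shared down-projections $A_i\in\mathbb R^{r\times d}$, and up-projections $B_{hi}\in\mathbb R^{d\times r}$. Its adapters are $\Delta_{hi}=B_{hi}A_i$, and its regression function is
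$$
g_G(x)=\sum_{h=1}^H\pi_h\sum_{i=1}^{L'}\frac{w_i\exp(x^\top\Delta_{hi}K_hx)}{Z_h(x)}\,(V_h+\Delta_{hi})x, \tag{1}
$$
where $Z_h(x)=\sum_iw_i\exp(x^\top\Delta_{hi}K_hx)$.

This is the shared model of [1, Section 3.3]. The frozen query matrix cancels from the softmax, and $w_i\propto e^{c_i}$. Our $A_i$ and $B_{hi}$ are the factors after the activations have been applied. All real factors are available when the activations are onto $\mathbb R$, as for the identity or the leaky ReLU of [1, Appendix C.1].

The truth $G_*$ has $L\le L'$ experts. We observe $n$ independent pairs with $X\sim\mu$ and $Y=g_{G_*}(X)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\nu^2I_d)$ is independent of $X$. Throughout, $\mu$ is supported in $\mathcal X=\{\|x\|\le R\}$ and has a density bounded below on some open ball. Put
$$\delta(G,G')=\|g_G-g_{G'}\|_{L^2(\mu)}.$$

**Least squares estimator.** A parameter set $\mathcal G$ is a finite union of compact polytopes of configurations. It contains $G_*$, after duplicating experts if $L'>L$. Let $\widehat G_n$ minimize $\sum_i\|Y_i-g_G(X_i)\|^2$ over $\mathcal G$. The class is bounded and is Lipschitz, in supremum norm, in a compact finite-dimensional parameter. The standard bound for such classes ([9]; see also [1, Proposition 1]) is
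$$\delta(\widehat G_n,G_*)=O_P\big(\sqrt{\log n/n}\big). \tag{2}$$

**Voronoi loss.** We use a first-order Voronoi loss [1, 10] on the products $\Delta_{hi}$, so that the choice of factorization costs nothing:
$$
\mathcal D(G,G_*)=\|\pi-\pi^*\|_1+\sum_h\pi_h^*\min_{\mathcal W}\sum_{j=1}^L\Big[\Big|\sum_{i\in\mathcal W_j}w_i-w_j^*\Big|+\sum_{i\in\mathcal W_j}w_i\|\Delta_{hi}-\Delta^*_{hj}\|_1\Big].
$$
The minimum is over all assignments of $[L']$ to cells $\mathcal W_1,\dots,\mathcal W_L$. Nearest-atom cells could only increase the loss.

**Identification exponent.** The truth is *identifiable* in $\mathcal G$ if $\delta(G,G_*)=0$ implies $\mathcal D(G,G_*)=0$. Its *identification exponent* $\alpha$ is the infimum of the $\beta>0$ for which $\mathcal D(G,G_*)^\beta\lesssim\delta(G,G_*)$ on $\mathcal G$.

For $\beta>\alpha$, (2) gives $\mathcal D(\widehat G_n,G_*)=O_P((\log n/n)^{1/(2\beta)})$. For $\beta<\alpha$, there are configurations at arbitrarily small loss $\epsilon$ with $\delta\le\epsilon^\beta$. The Kullback–Leibler divergence of $n$ samples is $n\delta^2/(2\nu^2)$, so distinguishing them from $G_*$ requires $n\gtrsim\epsilon^{-2\beta}$. We therefore call $2\alpha$ the *sample exponent*.

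**Local parameter sets.** For $r=1$, we normalize each $A_i$ to have first entry $1$. For small $\eta>0$, let $\mathcal G_{L'}(\eta)$ contain the configurations whose experts split into cells $\mathcal W_1,\dots,\mathcal W_L$ such that all entries of
$$\pi-\pi^*,\qquad \sum_{i\in\mathcal W_j}w_i-w_j^*,\qquad A_i-A_j^*,\qquad B_{hi}-B^*_{hj}\qquad(i\in\mathcal W_j)$$
are at most $\eta$ in absolute value. Here the cells are common to all heads. When $L'=L$, we label each expert by its cell.

## 3 Theoretical Developments

We first describe which local behaviors occur. We then bound the worst exponent from below and from above in terms of $H$.

### 3.1 Shared Adapters meet Polynomial Systems

Every polynomial without constant term can be computed from its variables by real linear combinations and squarings, since $4ab=(a+b)^2-(a-b)^2$.

**Theorem 1.** *Let $f:\mathbb R^{d_0}\to\mathbb R^{q'}$ be a polynomial map with $f(0)=0$, computable with at most $q$ squarings, where $q\ge\max\{q',6\}$. There is a model (1) with rank-one keys and*
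$$r=1,\qquad L=4,\qquad H=3(q+q'),\qquad d=d_0+q+1,$$
*and a truth $G_*$, with the following property. For small $\eta$, the set $\mathcal G_4(\eta)$ has analytic coordinates $(\xi,\zeta)$, centered at $G_*$ and with $\zeta\in\mathbb R^{d_0}$, in which*
$$\mathcal D(G,G_*)\asymp\|\xi\|+\|\zeta\|,\qquad \delta(G,G_*)\asymp\|\xi\|+\|f(\zeta)\|.$$

The proof is in Appendix B.2. This truth is locally identifiable exactly when $0$ is an isolated zero of $f$. In that case $\alpha$ is the Łojasiewicz exponent of $f$ at $0$.

**Corollary 1.** *Consider normalized rank-one truths with $\pi^*\in(0,1)^H$ and positive $w^*$, whose adapters are nonzero and distinct within each head. Suppose the truth is identifiable in $\mathcal G_L(\eta)$ for small $\eta$. As the dimensions, frozen matrices and truth vary, the identification exponent takes exactly the values*
$$\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).$$

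The proof is in Appendix B.3. The sample exponents $2$ and $4$ of [1] are thus the two smallest members of an infinite list.

### 3.2 A Lower Bound Exponential in the Number of Heads

The next result allows spare experts, as in [1], and gives the exact exponent.

**Theorem 2.** *Let $m\ge7$. There is a model (1) with rank-one keys, $r=1$, $L=4$, $H=3m$ and $d=m+1$, together with a truth $G_*$ and $\eta>0$, such that the following hold for every $L'\ge4$ and $\mathcal G=\mathcal G_{L'}(\eta)$.*

*(a) The truth is identifiable in $\mathcal G$, its identification exponent is $2^m$, and*
$$\mathcal D(\widehat G_n,G_*)=O_P\big((\log n/n)^{1/2^{m+1}}\big).$$

*(b) For every sufficiently small $\epsilon$ there is $G'\in\mathcal G_4(\eta)$ such that, if $n\le(\nu H/(3R))^2(12\epsilon)^{-2^{m+1}}$, then every estimator $\overline G_n$ satisfies*
$$\max_{G\in\{G_*,G'\}}\mathbb P_G\big(\mathcal D(\overline G_n,G)\ge\epsilon\big)\ge\tfrac14 .$$

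*(c) If $L'\le m+3$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P_{G_*}\big(\mathcal D(\widehat G_n,G_*)\ge c\,n^{-1/2^{m+1}}\big)>0 .$$

*All three parts remain true if $\mathcal G$ also requires $w_i\ge1/(4L')$, which keeps the biases bounded.*

The proof is in Appendix B.4. Part (b) also applies to any larger parameter set.

**Sample complexity of estimating the adapters.** Accuracy $\epsilon$ takes $\epsilon^{-2^{H/3+1}}$ samples, up to constants and a logarithm. With $30$ heads this is $\epsilon^{-2048}$. Part (c) shows that the slow rate affects least squares at one fixed truth, which is the setting of [1, Theorem 2].

There is no formal contradiction with that theorem. Its assumption (A.3) asks for independence of a family containing all coordinates $X^{(u)}$ and also the linear forms $X^\top\sigma_2(B_j)$. Read as linear independence, it is never satisfied. Theorem 2 shows that, on these parameter sets, identifiability cannot replace it. Neither can a condition on the activations alone that admits leaky ReLU.

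### 3.3 An Upper Bound for Every Identifiable Truth

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any frozen matrices, any parameter set $\mathcal G$ as in Section 2, and any truth identifiable in $\mathcal G$,*
$$\alpha\le(2HL'rd)^{C(H+L'rd)}.$$

The proof is in Appendix B.5. The model has more than $Hd$ parameters, but only $H+d$ appears in the power, because the up-projections can be eliminated linearly.

**Sample complexity in the worst case.** The qualitative claim of a polynomial rate in [1] holds under identifiability alone. For $r=1$, fixed $L'\ge4$, $d\le H$ and $H=3m\ge21$, the largest identification exponent lies between $2^{H/3}$ and $2^{O(H\log H)}$.

## 4 Computing Squares with Attention Heads

Theorems 1 and 2 use the same construction. Its input is a list of linear forms $u_k,v_k$ on $\mathbb R^{d-1}$, for $k\in[m]$, such that
$$u_k\ne0,\qquad v_k\ne\pm u_k,\qquad d\ge8,\qquad 3m\le d(d+1)/2. \tag{3}$$

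**Frozen matrices.** Divide $H=3m$ heads into triples $I_1,\dots,I_m$. For $t\in\mathbb R^{d-1}$, let $a(t)=(1,t)\in\mathbb R^d$, viewed as a column. For the heads of $I_k$, choose $\kappa_h\in\mathbb R^d$ so that the three functions $\gamma_h(t)=1/(a(t)^\top\kappa_h)$ are
$$\frac1{1+u_k(t)},\qquad\frac1{1-u_k(t)},\qquad\frac{-2}{1-v_k(t)}.$$
Their sum is
$$F_k=\sum_{h\in I_k}\gamma_h=\frac{2(u_k^2-v_k)}{(1-u_k^2)(1-v_k)}. \tag{4}$$
Write $F=(F_1,\dots,F_m)^\top$. Choose $\lambda_1,\dots,\lambda_m\in[1,2]$ linearly independent over $\mathbb Q$, and set $K_h=\lambda_k\kappa_h\,a(0)^\top$ for $h\in I_k$. Let the $V_h$ be linearly independent symmetric matrices.

**The truth.** Set $t_1^*=0$. Choose $t_2^*,t_3^*,t_4^*$ near $0$ so that, with $a_j=a(t_j^*)$ and $\gamma_{hj}=\gamma_h(t_j^*)$, the following hold.

- **(C1)** The vectors $a_1,\dots,a_4$ are linearly independent.
- **(C2)** For each $k$, any three of the four vectors $(\gamma_{hj})_{h\in I_k}\in\mathbb R^3$ are linearly independent.
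- **(C3)** For each $k$ and each $j\ge2$, none of $u_k$, $u_k^2-v_k$, $3u_k^2+v_k$ vanishes at $t_j^*$.

Almost every choice works, since each condition holds off the zero set of a nonzero rational function. For (C2), the three denominators are pairwise nonproportional by (3). Comparing poles shows that the three functions $\gamma_h$ are linearly independent. Their values therefore span $\mathbb R^3$, and their value at $0$ is nonzero.

Choose orthonormal $p_1,\dots,p_4$ orthogonal to all the $a_j$, and define $G_*$ by
$$\pi_h^*=1/H,\qquad w_j^*=1/4,\qquad A_j^*=a_j^\top,\qquad B^*_{hj}=\gamma_{hj}\,p_j .$$
Put $y_j=p_j^\top x$, $z_j=a_j^\top x$ and $s_k=\lambda_kz_1$. All heads of $I_k$ have the same true scores $s_ky_j$. Denote their softmax weights by $S_{kj}(x)$.

**Local coordinates.** For $G\in\mathcal G_{L'}(\eta)$ and $i\in\mathcal W_j$, define $t_i$ and $e_{hi}$ by
$$A_i=a(t_i)^\top,\qquad B_{hi}=\gamma_h(t_i)(p_j+e_{hi}).$$
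The score of expert $i$ in head $h\in I_k$ is then $s_k(y_j+e_{hi}^\top x)$, which does not involve $t_i$. Let $\bar w_j$ be the mass of cell $j$, and let $\mathbb E_j$ average over that cell with weights $w_i/\bar w_j$. Define
$$
\Lambda(G)=\|\pi-\pi^*\|+\sum_j|\bar w_j-\tfrac14|+\sum_{h,j}\big(\|\mathbb E_je_h\|+\mathbb E_j\|e_h\|^2\big),
$$
$$
\Phi_j(G)=\mathbb E_j\big[F(t)a(t)^\top\big]\in\mathbb R^{m\times d}.
$$
If $\Lambda(G)=0$, the cells keep their true softmax weights, and (1) gives
$$
g_G(x)-g_{G_*}(x)=\frac1H\sum_{k,j}S_{kj}(x)\,\big[(\Phi_j(G)-\Phi_j(G_*))x\big]^{(k)}\,p_j . \tag{5}
$$

**Role of sharing.** Since $F(0)=0$, moving the first expert to $t$ changes the output only through $F(t)$. If each triple had its own copy of $A_1$, that copy could move freely along $u_k^2=v_k$. Sharing forces one $t$ to satisfy all $m$ equations.

The main technical step, proved in Appendix B.1, is that the other parameters cannot compensate for a violated equation.

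**Proposition 1.** *For sufficiently small $\eta$, independent of $L'$, and all $G,G'\in\mathcal G_{L'}(\eta)$ with $\Lambda(G')=0$,*
$$\Lambda(G)+\sum_j\|\Phi_j(G)-\Phi_j(G')\|+\|g_G-g_{G'}\|_{C^d(\mathcal X)}\lesssim\delta(G,G').$$

## 5 Conclusion

Identifiable shared adapters have a polynomial estimation rate on compact polyhedral parameter sets, but its degree can be exponential in the number of heads. The cause is that heads with tied queries and values can impose arbitrary polynomial equations on a shared down-projection.

These are worst-case results in the regression model of [1], and they do not dispute its experiments. Our examples use rank-one keys, equal attention weights within each triple, and exact cancellation of values. The cancellation needs signed up-projections, so a sigmoid applied last to $B$ is not covered. We prove identifiability of the examples only locally. The gap between $H$ and $H\log H$ remains open.

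---

# Supplement

Appendix A discusses earlier work, and Appendix B contains the proofs.

## A Related works

**Rates for attention and mixtures.** Rates between $n^{-1/2}$ and $n^{-1/4}$ are stated under strong identifiability for single-head adapters [3], shared multi-head adapters [1], and gated attention [4]. In finite mixtures, the minimax exponent of Heinrich and Kahn [5] grows linearly with the number of components, as do the algebraic orders determined by Zhang and Zhang [6]. Zucker, Lu and Seroussi [19] study minimax estimation of interaction functions in multi-head attention, which is a different target. We know of no published universality theorem, or estimation exponent exponential in the number of heads, for these attention models.

**Singular geometry.** Ferry, Monod and Yano [7] study learning coefficients of linearized LoRA by splitting the loss into regular directions and a residual singularity. Theorem 1 has this split form and shows that, for model (1), the second part can be any polynomial map. Konda [8] finds vanishing orders exponential in *depth* for single-head attention near query/key collapse. Our examples have one layer and an identifiable truth.

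**Real algebraic geometry.** Universality theorems go back to Mnëv [15]. Simulating squares by sums and reciprocals is used by Abrahamsen, Adamaszek and Miltzow [16]. Repeated squaring is the classical source of large Łojasiewicz exponents [11, Example 1], and its averaged version in Appendix B.4 resembles Sturm's semidefinite example [17]. Płoski [14] studied the possible exponents of holomorphic maps. In Corollary 1, we claim novelty only for the appearance of the list in attention. The end of Appendix B.5 follows the quantifier-elimination approach of [11]. The product formula that starts that proof also appears in [18].

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 1

Write $\Lambda=\Lambda(G)$, and note that $\Lambda=O(\eta)$. Remainders are measured in the Banach algebra $C^d(\mathcal X)$, with constants independent of $\eta$ and $L'$.

**Step 1: Expansion.** For $i\in\mathcal W_j$, put $b_{hi}=\gamma_h(t_i)a(t_i)-\gamma_{hj}a_j$. Then $b_{hi}$ and $e_{hi}$ are $O(\eta)$, and
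$$\Delta_{hi}-\Delta_{hj}^*=p_jb_{hi}^\top+\gamma_{hj}e_{hi}a_j^\top+e_{hi}b_{hi}^\top .$$
Set
$$\rho_h=H\pi_h-1,\qquad\bar e_{hj}=\mathbb E_je_h,\qquad\Sigma_{hj}=\mathbb E_j[e_he_h^\top].$$

Merge the experts of cell $j$ in head $h\in I_k$. Up to a constant common to the cells, the merged score is
$$s_ky_j+\log\big(4\bar w_j\,\mathbb E_j\exp(s_ke_h^\top x)\big)=s_ky_j+\ell_{hj}+O(\eta\Lambda),$$
where
$$\ell_{hj}=(4\bar w_j-1)+s_k\bar e_{hj}^\top x+\tfrac12s_k^2\,x^\top\Sigma_{hj}x .$$
The softmax weight of the cell is therefore
$$S_{kj}+\sum_lS_{kj}S_{kl}(\ell_{hj}-\ell_{hl})+O(\eta\Lambda).$$
Apart from $V_hx$, the merged value is
$$
\frac{\mathbb E_j[\exp(s_ke_h^\top x)\Delta_hx]}{\mathbb E_j\exp(s_ke_h^\top x)}
=\gamma_{hj}z_jp_j+\mathbb E_j\big[(1+s_ke_h^\top x)(\Delta_h-\Delta^*_{hj})x\big]+O(\eta\Lambda).
$$
The values change by $O(\eta)$, while the softmax and head weights change by $O(\Lambda)$. Products of these changes are thus $O(\eta\Lambda)$. So is the average of any term with two factors $e$ and one factor $b$.

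Sum over heads and subtract (5) for $G'$. This gives
$$H(g_G-g_{G'})=P(x,S(x))+O(\eta\Lambda), \tag{6}$$
where
$$
P(x,S)=\sum_h\rho_hV_hx+\sum_{k,j}S_{kj}\big(M_{kj}x+s_kN_{kj}(x)\big)+\sum_{k,j,l}S_{kj}S_{kl}\,z_jp_j\sum_{h\in I_k}\gamma_{hj}(\ell_{hj}-\ell_{hl}),
$$
$$
M_{kj}=p_j\phi_{kj}^\top+\psi_{kj}a_j^\top+C_{kj},\qquad N_{kj}(x)=(x^\top C_{kj}x)\,p_j+z_j\Gamma_{kj}x .
$$
With all sums over $h\in I_k$, the coefficients are
$$
\psi_{kj}=\sum_h\gamma_{hj}\bar e_{hj},\qquad\Gamma_{kj}=\sum_h\gamma_{hj}\Sigma_{hj},\qquad C_{kj}=\sum_h\mathbb E_j[e_hb_h^\top],
$$
$$
\phi_{kj}^\top=\text{row }k\text{ of }\big(\Phi_j(G)-\Phi_j(G')\big)+\sum_h\rho_h\gamma_{hj}a_j^\top .
$$

**Step 2: The coefficients are determined.** Treat $(\rho,\bar w-\frac14,\bar e,\Sigma,\phi,C)$ as free variables, subject only to $\sum_j\bar w_j=1$ and symmetry of the $\Sigma_{hj}$. Then $P$ is linear in them. We claim that if $P(x,S(x))=0$ in $L^2(\mu)$, then all of them except possibly $C$ vanish.

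By analyticity, the identity holds on $\mathbb R^d$. Clearing denominators makes it polynomial in $x$ and the functions $\exp(s_ky_j)$. The forms $s_ky_j$ are linearly independent over $\mathbb Q$, so distinct monomials in these functions are exponentials of distinct quadratic forms. Such exponentials are linearly independent over the polynomials, as comparing growth along a generic ray shows. Hence $P(x,S)=0$ for every $x$ and every choice of probability vectors $(S_{kj})_{j\in[4]}$.

Fix $k$ and omit it from the notation. Let $\boldsymbol\gamma_j=(\gamma_{hj})_{h\in I_k}$ and $\boldsymbol\ell_j=(\ell_{hj})_{h\in I_k}$.

*Edges of the simplex.* The quadratic coefficient of $P$ on the edge joining vertices $j$ and $l$ must vanish, so
$$z_j\langle\boldsymbol\gamma_j,\boldsymbol\ell_j-\boldsymbol\ell_l\rangle p_j+z_l\langle\boldsymbol\gamma_l,\boldsymbol\ell_l-\boldsymbol\ell_j\rangle p_l=0.$$
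Thus $\langle\boldsymbol\gamma_j,\boldsymbol\ell_l\rangle=\langle\boldsymbol\gamma_j,\boldsymbol\ell_j\rangle$ for all $j,l$. The $\boldsymbol\gamma_j$ span $\mathbb R^3$, so $\boldsymbol\ell_l$ does not depend on $l$. Comparing degrees shows that $\bar w_j=1/4$ and that $\bar e_{hj}$ and $\Sigma_{hj}$ do not depend on $j$.

By (C2), there is a relation $\sum_j\beta_j\boldsymbol\gamma_j=0$ with every $\beta_j\neq0$. Consequently,
$$\sum_j\beta_j\psi_j=0,\qquad\sum_j\beta_j\Gamma_j=0. \tag{7}$$

*Vertices, degree three.* Comparing the vertices of the simplex and separating degrees in $x$ shows that $M_j=M$ and $N_j=N$ do not depend on $j$.

If a vector $\xi$ is orthogonal to three of the $p_j$, then the quadratic form $\xi^\top N$ is divisible by three nonproportional linear forms $z_j$. It is therefore zero. Such vectors $\xi$ span $\mathbb R^d$, so $N=0$.

It follows that $\xi^\top\Gamma_j=0$ whenever $\xi\perp p_j$. By symmetry, $\Gamma_j$ is a multiple of $p_jp_j^\top$, and (7) forces $\Gamma_j=0$. Now (C2) gives $\Sigma_{hj}=0$, and $N_j=0$ gives $x^\top C_jx=0$.

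*Vertices, degree one.* We now have
$$x^\top Mx=y_j\,\phi_j^\top x+z_j\,\psi_j^\top x\qquad\text{for each }j\in[4].$$
Extend the eight independent forms $y_j,z_j$ to a coordinate system. Every monomial of $x^\top Mx$ must contain $y_j$ or $z_j$ for each of four indices $j$. It has degree two, so $x^\top Mx=0$.

Therefore $y_j$ divides $\psi_j^\top x$, and $\psi_j$ is a multiple of $p_j$. By (7), $\psi_j=0$. Hence $\phi_j=0$, and $\bar e_{hj}=0$ by (C2).

This applies to every $k$. What remains of $x^\top P=0$ is $\sum_h\rho_hx^\top V_hx=0$, which gives $\rho=0$ and proves the claim.

**Step 3: Absorbing the remainder.** By the claim and finite-dimensional linear algebra,
$$\Lambda+\|\phi\|\lesssim\|P\|_{L^2(\mu)}\lesssim\delta(G,G')+\eta\Lambda .$$
For small $\eta$, this bounds $\Lambda$, $\phi$ and $\|P\|_{L^2(\mu)}$ by a multiple of $\delta(G,G')$. The bound on $\Phi_j(G)-\Phi_j(G')$ follows from the formula for $\phi$. Finally, $P(x,S(x))$ lies in a fixed finite-dimensional space of analytic functions, on which the $C^d$ and $L^2(\mu)$ norms are equivalent. The $C^d$ bound then follows from (6). ∎

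### B.2 Proof of Theorem 1

**Step 1: Encoding the polynomial map.** Let $t=(\zeta,\chi)\in\mathbb R^{d_0}\times\mathbb R^q$. Write the $k$th squaring as $\chi_k=u_k(t)^2$, where $u_k$ is a linear form in $\zeta,\chi_1,\dots,\chi_{k-1}$. After deleting squarings of the zero form and adding unused squarings, we may assume that there are exactly $q$ and that every $u_k\ne0$. Set $v_k=\chi_k$.

Let $\chi(\zeta)$ be the vector of computed squares. There are linear forms $o_i$ with $f_i(\zeta)=o_i(\zeta,\chi(\zeta))$. For $i\in[q']$, set
$$u_{q+i}=u_1,\qquad v_{q+i}=\chi_1+c\,o_i,$$
where $c\ne0$ is small enough that $v_{q+i}\ne\pm u_1$. Condition (3) holds with $m=q+q'$, since $d\ge q+2\ge8$ and $3m\le6q\le(q+2)(q+3)/2$.

The squaring equations are triangular, so $\sum_{k\le q}|u_k^2-\chi_k|\asymp\|\chi-\chi(\zeta)\|$ near $0$. By (4),
$$\|F(t)\|\asymp\|\chi-\chi(\zeta)\|+\sum_i|o_i(t)|\asymp\|\chi-\chi(\zeta)\|+\|f(\zeta)\|. \tag{8}$$

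**Step 2: Coordinates.** Take $L'=4$, and let $t=t_1$ be the location of the first expert. Let $\xi_0$ collect $\pi-\pi^*$, three entries of $w-w^*$, all the $e_{hj}$, and $t_j-t_j^*$ for $j\ge2$. Then $(\xi_0,t)$ are analytic coordinates.

Near $G_*$, the natural assignment is optimal in $\mathcal D$, because every other assignment has cost bounded away from zero. The normalized factors are locally Lipschitz functions of their nonzero product. Hence $\mathcal D\asymp\|\xi_0\|+\|t\|$.

For $j\ge2$, (C3) gives $F_1(t_j^*)\ne0$. So $a(t_j)$ is recovered in a Lipschitz way by dividing the first row of $\Phi_j$ by its first entry. Also, the first column of $\Phi_1$ is $F(t)$. Proposition 1 with $G'=G_*$ therefore gives $\delta\gtrsim\|\xi_0\|+\|F(t)\|$. The reverse bound follows from (5) at $\xi_0=0$ and Lipschitz continuity in $\xi_0$.

Set $\xi=(\xi_0,\chi-\chi(\zeta))$ and apply (8). ∎

### B.3 Proof of Corollary 1

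**Step 1: No other exponent occurs.** Let $\theta$ be the free parameters, centered at $G_*$. They range over a neighborhood of $0$, and $\mathcal D\asymp\|\theta\|$ as in Appendix B.2.

We use the theorem of Bochnak and Risler [13]: if a real analytic function $\Psi\ge0$ has an isolated zero at $0$, then the infimum of the $\beta$ with $\Psi(\theta)\gtrsim\|\theta\|^\beta$ near $0$ is rational. Applied to $\delta^2$, it shows that $\alpha$ is rational.

In $L^2(\mu)$, expand $g_\theta-g_{G_*}=J\theta+Q(\theta)+O(\|\theta\|^3)$, with $J$ linear and $Q$ quadratic. If $J$ is injective, then $\alpha=1$. Otherwise, a line in $\ker J$ shows that $\alpha\ge2$, and there are two cases.

- If $Q(v)=-Jv'$ for some nonzero $v\in\ker J$ and some $v'$, then the curve $sv+s^2v'$ shows that $\alpha\ge3$.
- If not, write $\theta=v+v'$ with $v\in\ker J$ and $v'\perp\ker J$. Homogeneity and compactness give $\|Jv'+Q(v)\|\gtrsim\|v'\|+\|v\|^2$. The remaining terms are $o(\|v'\|+\|v\|^2)$, so $\alpha=2$.

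**Step 2: Every listed exponent occurs.** The truths of Section 4 have interior weights and distinct nonzero adapters. By Theorem 1, it suffices to find a polynomial map with each exponent. The maps $\zeta$ and $\zeta^2$ give $1$ and $2$.

Let $\alpha=b/c\ge3$, with integers $b$ and $c\ge2$. Take variables $\zeta_0,\dots,\zeta_{c-1}$, and define further polynomials recursively by $\zeta_{i+c}=\zeta_0\zeta_i$. Let $f$ have the components
$$\zeta_i\zeta_j-\zeta_0\zeta_{i+j}\quad(0\le i,j<c),\qquad\text{and}\qquad\zeta_{b-c}.$$
On the curve $\zeta_i=s^{c+i}$, we have $\|f\|=|s|^b\asymp\|\zeta\|^\alpha$.

Suppose that $\|f\|=o(\|\zeta\|^\alpha)$ along a nonzero sequence tending to $0$. The equations with $i=j$ give $\|\zeta\|\lesssim|\zeta_0|$, so the ratios $r_i=\zeta_i/\zeta_0$ are bounded. Since $\alpha\ge3$, the equations with $j=1$ give $r_i=r_1^i+o(|\zeta_0|)$ for $i\le c$. As $r_c=\zeta_0$, we obtain $|r_i|\asymp|\zeta_0|^{i/c}$ for $i\le c$, and then for every fixed $i$ by the recursion. Thus $|\zeta_{b-c}|\asymp|\zeta_0|^{b/c}$, a contradiction. Hence $\|f\|\gtrsim\|\zeta\|^\alpha$ near $0$. ∎

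### B.4 Proof of Theorem 2

Apply Section 4 with $t\in\mathbb R^m$, $u_k=t^{(k)}$ and $v_k=t^{(k+1)}$, where $t^{(m+1)}=0$. Condition (3) holds for $m\ge7$.

**Step 1: The inverse bound.** Let $\delta=\delta(G,G_*)$. Fix a cell $j$, and put
$$\omega_k=\big(\mathbb E_j|t^{(k)}-t_j^{*(k)}|^2\big)^{1/2},\qquad\omega_{m+1}=0.$$
We claim that
$$\omega_k^2\lesssim\delta+\omega_{k+1}. \tag{9}$$

Let $\tau=t^{(k)}-t_j^{*(k)}$. Let $\varphi(\tau)$ be $F_k$ with its second argument $t^{(k+1)}$ frozen at the true value. Freezing changes $F_k$ by $O(\omega_{k+1})$ in mean. So Proposition 1 with $G'=G_*$ gives
$$|\mathbb E_j\varphi(\tau)-\varphi(0)|+|\mathbb E_j[\tau\varphi(\tau)]|\lesssim\delta+\omega_{k+1}. \tag{10}$$

For $j=1$, we have $\varphi(\tau)=2\tau^2/(1-\tau^2)\ge2\tau^2$, and (9) follows.

For $j\ge2$, let $u,v$ be the values of $u_k,v_k$ at $t_j^*$. By (4) and (C3), $\varphi(0)\ne0$ and
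$$(1/\varphi)''(0)=\frac{(1-v)^2(3u^2+v)}{(u^2-v)^3}\ne0 .$$
Consider the identity
$$
\varphi(\tau)\Big[\frac1{\varphi(\tau)}-\frac1{\varphi(0)}-(1/\varphi)'(0)\,\tau\Big]=1-\frac{\varphi(\tau)}{\varphi(0)}-(1/\varphi)'(0)\,\tau\varphi(\tau).
$$
For small $\eta$, the left side has constant sign and absolute value $\gtrsim\tau^2$. The mean of the right side is controlled by (10). This proves (9).

Descending from $k=m$ gives $\omega_k\lesssim\delta^{1/2^{m+1-k}}$. Since $\Lambda\lesssim\delta$ and $\delta$ is bounded,
$$\mathcal D(G,G_*)\lesssim\Lambda+\Lambda^{1/2}+\sum_j\mathbb E_j\|t-t_j^*\|\lesssim\delta^{1/2^m}.$$
This proves identifiability, the bound $\alpha\le2^m$, and, with (2), the rate in (a).

**Step 2: A nearly invisible curve.** For $0<s\le1/2$, put $t(s)=(s,s^2,s^4,\dots,s^{2^{m-1}})$. Obtain $G_s$ from $G_*$ by moving the first expert to $t(s)$ and keeping all $e_{hi}=0$. Then $F_k(t(s))=0$ for $k<m$, and
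$$F_m(t(s))=\frac{2s^{2^m}}{1-s^{2^m}}.$$
Since $\|a(t(s))\|^2\le4/3$, (5) gives
$$\delta(G_s,G_*)\le\frac{3R}{H}\,s^{2^m}. \tag{11}$$

Define
$$\mathcal T(G)=\frac1H\sum_{h,i}w_i\min\big\{1,\,|(p_1^\top\Delta_{hi})^{(2)}|\big\}.$$
The function being averaged is bounded by $1$ and is $1$-Lipschitz for $\|\cdot\|_1$. Hence $|\mathcal T(\overline G)-\mathcal T(G)|\le\mathcal D(\overline G,G)$ whenever $G$ has head weights $1/H$.

We have $\mathcal T(G_*)=0$. We also have $\mathcal T(G_s)\ge s/6$, because $|\gamma_h(t(s))|\ge2/3$. Together with (11), this shows $\alpha\ge2^m$ and completes (a).

For (b), take $s=12\epsilon$ and $G'=G_s$. The events $\{\mathcal D(\overline G_n,G_*)<\epsilon\}$ and $\{\mathcal D(\overline G_n,G')<\epsilon\}$ are disjoint. By (11) and the bound on $n$, the Kullback–Leibler divergence between the two sample laws is at most $1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. The two error probabilities therefore sum to at least $1/2$.

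**Step 3: An alternative that occupies the spare experts.** Let $J=L'-3\le m$. By (C3), the Jacobian $F'(t_2^*)$ is triangular and invertible, and $F(t_2^*)\ne0$. Choose a subspace $U\subset\mathbb R^m$ of dimension $J-1$ with $F(t_2^*)\notin F'(t_2^*)U$. Choose affinely independent $\tau_1,\dots,\tau_J\in U$ with sum zero.

Let $s_n=n^{-1/2^{m+1}}$. Obtain $G^{(n)}$ from $G_{s_n}$ by splitting the second expert into $J$ equal parts at the points $t_2^*+n^{-1/4}\tau_i$, again with all $e_{hi}=0$. For large $n$, it lies in $\mathcal G$ and has $\Lambda=0$. Since $\sum_i\tau_i=0$, (5) gives
$$\sup_{x\in\mathcal X}\|g_{G^{(n)}}(x)-g_{G_*}(x)\|\lesssim n^{-1/2}. \tag{12}$$

For $c\in\mathbb R^J$, Taylor expansion and the choice of $U$ give
$$
\Big\|\sum_ic_iF(t_2^*+n^{-1/4}\tau_i)\Big\|\gtrsim\Big|\sum_ic_i\Big|+n^{-1/4}\Big\|\sum_ic_i\tau_i\Big\|-O(n^{-1/2}\|c\|)\gtrsim n^{-1/4}\|c\|.
$$
The same holds with $a$ in place of $F$. So the $J$th singular value of $\Phi_2(G^{(n)})$ is $\gtrsim n^{-1/2}$.

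Suppose $G\in\mathcal G$ satisfies $\delta(G,G^{(n)})\le c_0n^{-1/2}$, with $c_0$ small. By Proposition 1, $\Phi_2(G)$ has rank at least $J$. Cell $2$ thus has at least $J$ experts, which leaves exactly one in cell $1$. Let $t$ be its location. The first column of $\Phi_1$ gives
$$F_m(t)\ge n^{-1/2},\qquad|F_k(t)|\le n^{-1/2}\quad(k<m).$$
By (4), $|t^{(m)}|\gtrsim n^{-1/4}$ and $|t^{(k)}|^2\ge|t^{(k+1)}|-O(n^{-1/2})$. Hence $|t^{(1)}|\gtrsim s_n$, and $\mathcal D(G,G_*)\ge\mathcal T(G)\gtrsim s_n$.

**Step 4: Least squares lands near this alternative.** It remains to show that the event $E_n=\{\delta(\widehat G_n,G^{(n)})\le c_0n^{-1/2}\}$ has probability bounded away from zero under $G_*$.

First let the data come from $G^{(n)}$, and put $f=g_{\widehat G_n}-g_{G^{(n)}}$. By the definition of least squares,
$$\sum_i\|f(X_i)\|^2\le2\sqrt n\,W_n(f),\qquad W_n(f)=n^{-1/2}\sum_i\langle\varepsilon_i,f(X_i)\rangle .$$
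If $f\neq0$, Proposition 1 places $f/\|f\|_{L^2(\mu)}$ in a fixed bounded subset of $C^d(\mathcal X)$. By the uniform law of large numbers, the left side is at least $\frac n2\|f\|^2_{L^2(\mu)}$ with probability tending to one.

View $W_n$ as an element of the dual of the $L^2$ Sobolev space of order $d$ on $\mathcal X$. With probability tending to one, we then have
$$\delta(\widehat G_n,G^{(n)})\lesssim n^{-1/2}\|W_n\|.$$
Point evaluations are uniformly bounded on this Sobolev space. By the central limit theorem in separable Hilbert spaces, $W_n$ converges in law to a centered Gaussian element. Such an element gives positive mass to every ball around $0$. Thus $\liminf_n\mathbb P_{G^{(n)}}(E_n)>0$.

Finally, Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P_{G^{(n)}}(E_n)^2\le\mathbb P_{G_*}(E_n)\exp\Big(\frac n{\nu^2}\sup_{x\in\mathcal X}\|g_{G^{(n)}}(x)-g_{G_*}(x)\|^2\Big).$$
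The exponential is bounded by (12), which proves (c). All configurations constructed above can be written with weights at least $1/(4L')$, so the last assertion of the theorem follows too. ∎

### B.5 Proof of Theorem 3

Write the parameters as $y=(\pi,w,A)\in\mathbb R^N$ and $b=(B_{hi})\in\mathbb R^M$, where $N=H+L'+L'rd$ and $M=HL'rd$. Call a polynomial *admissible* if it is affine in $b$ and has degree at most $H+2$ in $y$. Let $\delta=\delta(G,G_*)$. By identifiability and boundedness of $\mathcal D$, it suffices to treat $0<\delta\le1$.

**Step 1: Reduction to a polynomial residual.** Clearing denominators gives
$$(g_G-g_{G_*})\prod_hZ_hZ_h^*=\sum_{k=1}^Te^{q_k(x)}C_kx,\qquad T=(LL')^H. \tag{13}$$
Each index $k$ chooses a fitted expert $i_h$ and a true expert $j_h$ for every head. Its terms are
$$q_k(x)=\sum_hx^\top(\Delta_{hi_h}+\Delta^*_{hj_h})K_hx,$$
$$C_k=\Big(\prod_hw_{i_h}w^*_{j_h}\Big)\sum_h\big[\pi_h(V_h+\Delta_{hi_h})-\pi_h^*(V_h+\Delta^*_{hj_h})\big].$$
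All their coefficients are admissible.

Choose a ball $U$ and $\kappa>0$ such that the density of $\mu$ is bounded below at $\sqrt u\,x$ for all $x\in U$ and $u\in[1,1+\kappa]$. The function $f_x(u)=\sum_ke^{uq_k(x)}C_kx$ solves a monic linear differential equation of order $T$ with bounded constant coefficients. A nonzero solution cannot vanish on an interval, so compactness gives
$$\sum_{l<T}\|f_x^{(l)}(0)\|^2\lesssim\int_1^{1+\kappa}\|f_x(u)\|^2\,du .$$
Since $\sqrt u\,f_x(u)$ is (13) evaluated at $\sqrt u\,x$, the integral of the right side over $U$ is $O(\delta^2)$. Therefore the polynomials
$$R_l(x)=\sum_kq_k(x)^lC_kx,\qquad 0\le l<T,$$
have coefficients $O(\delta)$.

For nonempty $I\subset[T]$, let $\mathrm{Res}=\prod_{k\in I,\,k'\notin I}(q_k-q_{k'})$. Apply the Bézout identity for the resultant of $\prod_{k\in I}(z-q_k)$ and $\prod_{k\notin I}(z-q_k)$. It yields a polynomial $\sum_{l<T}c_lz^l$, with $c_l\in\mathbb Z[q_1,\dots,q_T]$, that equals $\mathrm{Res}$ at $q_k$ for $k\in I$ and equals $0$ at the other $q_k$. Hence
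$$\mathrm{Res}(x)\sum_{k\in I}C_kx=\sum_{l<T}c_l(x)R_l(x).$$
For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. Thus
$$\Big\|\sum_{k\in I}C_k\Big\|_1\prod_{k\in I,\,k'\notin I}\|q_k-q_{k'}\|_1\lesssim\delta. \tag{14}$$

Put $\rho=\delta^{1/T^2}$. Join $k$ and $k'$ when $\|q_k-q_{k'}\|_1\le\rho$, and let $\mathcal P$ be the partition into connected components. For $I\in\mathcal P$, the product in (14) has fewer than $T^2$ factors, each exceeding $\rho$. So
$$
\mathcal R_{\mathcal P}(G):=\sum_{I\in\mathcal P}\Big(\Big\|\sum_{k\in I}C_k\Big\|_1+\sum_{k,k'\in I}\|q_k-q_{k'}\|_1\Big)\lesssim\delta^{1/T^2}. \tag{15}
$$

Now fix any partition, and regard $\mathcal R=\mathcal R_{\mathcal P}$ as a function on all of $\mathcal G$. If $\mathcal R=0$, then (13) vanishes, so $\mathcal D=0$ by identifiability. There are finitely many partitions. It therefore suffices to bound a power of $\mathcal D$ by $\mathcal R$ on each polytope of $\mathcal G$.

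**Step 2: Eliminating the up-projections.** Both $\mathcal D$ and $\mathcal R$ are built from admissible polynomials by sums, absolute values and minima. Choose a finite family $\mathcal F$ of admissible polynomials that includes the forms defining the polytope. Make it large enough that, on each set where its members have fixed signs, $\mathcal D$ and $\mathcal R$ each equal a fixed member of $\mathcal F$.

For fixed $y$, the closures of these sets cut the fiber in $b$ into compact polytopes on which $\mathcal D$ and $\mathcal R$ are affine. By Jensen's inequality, a bound $\mathcal D^\beta\le C'\mathcal R$ with $\beta\ge1$ holds everywhere once it holds at all their vertices.

Each vertex is the unique solution of $M$ equations from $\mathcal F$. By Cramer's rule, it is given by one of finitely many rational functions of $y$. Substituting these functions and clearing denominators describes the set
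$$\{(y,\mathcal D(y,b),\mathcal R(y,b)):\ b\text{ is such a vertex}\}\subset\mathbb R^{N+2}$$
by sign conditions on polynomials of degree at most $D_0=(H+2)(M+1)$.

We use quantifier elimination [12, Theorem 14.16]: if a subset of $\mathbb R^{N+2}$ is described by polynomials of degree at most $D_0$, then its projection to $\mathbb R^2$ is described by polynomials of degree $D_0^{O(N)}$, however many polynomials there are. Let $E$ be the resulting set of pairs $(\mathcal D,\mathcal R)$, and let $\beta=D_0^{O(N)}$ bound its degrees.

**Step 3: A bound in the plane.** For $u>0$ in the first projection of $E$, let $\varphi(u)=\inf\{v:(u,v)\in E\}$. Recall that $\mathcal R=0$ implies $\mathcal D=0$. By compactness, $\varphi$ is bounded away from zero on $u\ge u_0$, for each $u_0>0$.

The point $(u,\varphi(u))$ lies on the boundary of $E$. So it is a zero of one of the finitely many nonzero polynomials describing $E$. After dividing out a power of $v$, that polynomial has the form $P_0(u)+vP_1(u,v)$, where $P_0$ is nonzero and has degree at most $\beta$. Since $E$ is bounded,
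$$\varphi(u)\gtrsim|P_0(u)|\gtrsim u^\beta$$
for small $u$. Hence $\mathcal D^\beta\lesssim\mathcal R$ at all vertices, and so everywhere.

With (15), this gives $\mathcal D^{\beta T^2}\lesssim\delta$. Finally, $T^2\le(L')^{4H}$, $D_0\le(2M)^3$ and $N\le H+2L'rd$, which yields the stated bound. ∎
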